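# Encoding subquadratic satisfiability in sparse, almost monotone horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $\sigma_{\min}(A)>\sigma_{\max}(B)$, the absolute value equation $Az-B|z|=b$ is a monotone horizontal linear complementarity problem and can be solved in polynomial time. We study what happens when this inequality barely fails. Fix $0<\epsilon<1$ and take a CNF formula with $\nu$ variables and at most $\nu^{2-\epsilon}$ clauses, each of length at most $\lceil\log^2\nu\rceil$. For every $d\ge1$, we construct in polynomial time an equation of order at most $(1+1/d)\nu+o(\nu)$ whose solutions give, through their signs, exactly the satisfying assignments. Its matrices have $\mathcal O(d)$ nonzero entries per row and column, and at most one singular value of $B$ violates the inequality. For fixed $d$, the exponent 2 is best possible. A second construction, with $\sigma_{\min}(A)=\sigma_{\max}(B)$, is uniquely solvable for every $b$ exactly when the formula is unsatisfiable. Hence, for both questions, the base 2 of orthant enumeration is optimal unless these formulas can be decided exponentially faster than by exhaustive search. Without the restrictions on the matrices, we also reduce branching programs with at most $\nu^{9/8}$ nodes to both questions in order $\nu+o(\nu)$.

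**Keywords** Horizontal linear complementarity problems · Absolute value equations · P-matrices · Exponential-time complexity

## 1 Introduction

Let $M,N\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for vectors $x,y$ with

$$x\ge0,\quad y\ge0,\quad Ny-Mx=q,\quad x^Ty=0. \tag{1}$$

The standard LCP is the case $N=I$. Under the substitution $N=A-B$, $M=A+B$, $q=b$, $z=y-x$, problem (1) is the absolute value equation (AVE)

$$Az-B|z|=b. \tag{2}$$

We call $n$ the order of the problem. We call the pair $(A,B)$ *regular* if (2) has exactly one solution for every $b$.

The HLCP is monotone if $Nv=Mu$ implies $u^Tv\ge0$. Monotone problems are solved in polynomial time by interior-point methods, see Kojima et al. [14]. Achache and Tabchouche [2] gave a full-Newton step method for monotone HLCP and applied it to the AVE under the condition $\sigma_{\min}(A)>\sigma_{\max}(B)$. Recently, E.-Nagy and Végh [7] and Ma et al. [16] improved the bounds for sufficient matrices in terms of the handicap, which measures by how much monotonicity fails. For general data, one decides solvability by $2^n$ linear programs, one per orthant, and regularity by $2^n$ determinants.

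Chung [4] and Mangasarian [17] proved that solvability is NP-hard. Coxson [6] proved that recognizing P-matrices, which is the regularity problem for the standard LCP, is co-NP-complete. Ma et al. [16] extended this hardness to every class between $P$ and $P_0$. Pardalos and Vavasis [19] showed that one negative eigenvalue makes quadratic programming NP-hard.

None of these results says whether the base 2 can be lowered. For instance, the reduction in [17] starts from the partition problem, which can be solved in time about $2^{n/2}$ [10]. The direct encoding of a formula in conjunctive normal form (CNF) spends one unknown per clause. Moreover, the usual basis for exponential lower bounds, the exponential time hypothesis [11], is refuted in preprints of October 2026 by OpenAI and by Anthropic, see the account in [18]. In the form stated in [13], these algorithms solve systems of $\mathcal O(\nu)$ constraints of bounded arity on $\nu$ Boolean variables in time $2^{\mathcal O(\nu/\sqrt{\log\nu})}$. One may therefore ask whether sparse complementarity problems, or almost monotone ones, are also much easier than enumeration suggests.

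We show that they contain satisfiability with almost quadratically many clauses, at an arbitrarily small cost in the number of variables. Fix $0<\epsilon<1$. Call a CNF formula with $\nu$ variables *admissible* if it has at most $\nu^{2-\epsilon}$ clauses, each with at most $\lceil\log^2\nu\rceil$ literals. For every $d\ge1$, we give two polynomial-time reductions from admissible formulas to problems of order at most $(1+1/d)\nu+o(\nu)$, with $\mathcal O(d)$ nonzero entries per row and column.

- The first produces an AVE with $\sigma_{\min}(A)>\sigma_2(B)$ whose solutions represent the satisfying assignments (Theorem 1). For fixed $d$, such a representation is in general impossible with $\nu^{2+\epsilon}$ clauses (Proposition 1).
- The second produces a monotone HLCP, with $\sigma_{\min}(A)=\sigma_{\max}(B)$, that is regular exactly when the formula is unsatisfiable (Theorem 2).

For unrestricted matrices, we also reduce branching programs with at most $\nu^{9/8}$ nodes to both problems in order $\nu+o(\nu)$ (Theorem 3).

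The reductions are unconditional, while the resulting time lower bounds are conditional. An algorithm with running time $2^{\alpha n}$, up to a polynomial factor, would solve the corresponding satisfiability problem in time $2^{\alpha\nu+o(\nu)}$. We know of no such satisfiability algorithm with $\alpha<1$. The bound quoted from [13] does not apply to instances of these sizes.

The main idea is to merge many computations, each of which reads a variable only once, into a single computation of the same kind. Several ingredients have earlier sources. Williams [25] and Chen [3] packed many tests into one integer and enumerated the unwanted part, the latter by Chinese remaindering. Chinese remainder packing appears together with permutation networks in Gentry et al. [8]. We also use batch codes [12], built from graphs without short cycles [21,24], and the repeated folding of a scalar familiar from neural networks [23]. Branching programs were proposed as a more reliable source of hardness by Abboud et al. [1].

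Section 2 describes the encoding, and Sect. 3 analyzes it. Section 4 treats branching programs. Section 5 states the limits of the results and some open questions.

We use the following notation. The Euclidean and spectral norms are written $\|\cdot\|$, and $\sigma_2(B)$ is the second largest singular value of $B$. The vector of ones is $e$ and the first unit vector is $e_1$. A signature matrix is a diagonal matrix with entries $\pm1$. Logarithms are binary, and $\tilde{\mathcal O}$ hides a constant power of $\log\nu$. We assume that $\nu$ is large. Input data are rational, with binary length $L$. For a Boolean variable $\xi_j\in\{0,1\}$, the literals are $\xi_j$ and $1-\xi_j$.

## 2 An encoding of Boolean formulas for HLCP

We first introduce an intermediate model of computation. We then prepare a formula so that the model can evaluate it, and summarize the algorithm.

### 2.1 Sign circuits

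A *sign circuit* of size $n$ is a list of gates $1,\dots,n$. Gate 1 has the value $v_1=1$. Every other gate is of one of two kinds:

- a *linear gate*, with $v_i=\sum_{j<i}c_{ij}v_j$ for given integers $c_{ij}$;
- a *sign gate*, with $v_i=\pm v_{i-1}$.

Each choice of signs gives a *run* $v\in\mathbb Z^n$, which is *accepting* if $v_n=0$. A *string* is a gate that is not a sign gate, together with all the sign gates that immediately follow it. The circuit is *$d$-sparse* if each linear gate reads at most $d+1$ gates and each gate is read by at most two linear gates.

A string with $g$ sign gates has values $a,(2\xi_1-1)a,\dots,(2\xi_g-1)a$, where $\xi\in\{0,1\}^g$ is arbitrary. For an integer affine form $\phi(\xi)=\phi_0+\sum_j\phi_j\xi_j$, we have

$$2\phi(\xi)a=\Big(2\phi_0+\sum_j\phi_j\Big)a+\sum_j\phi_j(2\xi_j-1)a. \tag{3}$$

So a circuit can copy a value $a$, guess $\xi$, and compute $2\phi(\xi)a$ by a chain of partial sums. We call this a *multiplier*. It is $d$-sparse and uses at most $(1+1/d)g+2$ gates.

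Each guessed variable serves in only one multiplier, although it may occur in many clauses. The following example shows how we overcome this. The clauses $\xi_1\vee\xi_2$ and $\bar\xi_1\vee\bar\xi_2$ have violation indicators $(1-\xi_1)(1-\xi_2)$ and $\xi_1\xi_2$. The single product

$$(10+11\xi_1)(10+11\xi_2)$$

equals the first indicator modulo 3 and the second modulo 5. Its values are $100,210,210,441$, and the multiples of 15 occur exactly at the satisfying assignments.

In general, the circuit must guess a quotient in order to test divisibility. To keep this quotient short, we need few moduli and few successive multiplications.

### 2.2 Redundant variables

Let $2\le k\le\nu^{1/4}$, and choose a prime $w$ with $k\log^2\nu\le w\le2k\log^2\nu$. A *point* is an element of $\mathbb F_w^3$. A *line* is an affine line with direction $(1,t,t^2)$ for some $t\in\{1,\dots,k\}$. There are $kw^2$ lines, and $k$ of them pass through each point.

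Give each point $s=\lceil2\nu/w^3\rceil$ positions, and place the $\nu$ original variables in distinct positions. Write $\xi_{p,i}$ for the variable at position $i$ of point $p$, with $\xi_{p,i}=0$ if that position is empty.

Put $\beta=\lceil\log(w+1)\rceil$. For each line $\ell$ and each $i\le s$, introduce $\beta$ new Boolean variables and the form

$$E_{\ell,i}=\sum_{j=0}^{\beta-1}2^j\xi_{\ell,i,j}-\sum_{p\in\ell}\xi_{p,i}. \tag{4}$$

An assignment is *consistent* if all these forms vanish. Each original assignment has exactly one consistent extension. The number of new variables is $kw^2s\beta=\mathcal O(\nu/\log\nu)$.

The *level* of $\xi_{p,i}$ is $p$, and the level of $\xi_{\ell,i,j}$ is $(\ell,j)$. There are $\tilde{\mathcal O}(k^3)$ levels.

For $\ell\ni p$, we call $\xi_{p,i}+E_{\ell,i}$ a *substitute* for $\xi_{p,i}$. It does not contain $\xi_{p,i}$, but agrees with it on consistent assignments. It has at most $2w-1$ variables, with coefficients of absolute value at most $w$.

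In a list of original variables, call an entry *late* if an earlier entry is placed at the same point. The next lemma is the batch code property [21]. We include its short proof.

**Lemma 1** *In any list of at most $k$ original variables, repetitions allowed, the late entries can be replaced by substitutes so that all variables then occurring in the list have different levels.*

*Proof* For $\ell\ni p$, let $\mathcal R(p,\ell)$ consist of the symbol $\ell$ and the points of $\ell$ other than $p$. Assign the set $\{p\}$ to each entry at $p$ that is not late. It suffices to assign a set $\mathcal R(p,\ell)$ to each late entry at $p$ so that all assigned sets are disjoint.

Treat the late entries in turn. The $k$ candidates for an entry at $p$ are pairwise disjoint, so a singleton meets at most one of them. Consider an assigned set $\mathcal R(p',\ell')$. If $p\in\ell'$, it can meet only the candidate $\mathcal R(p,\ell')$. If $p\notin\ell'$ and it meets two candidates, then three lines form a triangle. Their directions are distinct and linearly dependent, which contradicts the Vandermonde determinant.

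Thus each assigned set excludes at most one candidate. At most $k-1$ sets have been assigned, so a candidate remains. □

A *term* is an integer times a nonempty product of literals from different levels.

**Lemma 2** *Let $k=\lceil\log^2\nu\rceil$. For an admissible formula, one can compute in polynomial time a placement and a polynomial $F$ whose Boolean zeros are exactly the consistent extensions of the satisfying assignments. Moreover, $F$ is a sum of $\tilde{\mathcal O}(\nu^{2-\epsilon})$ terms, each with at most $k$ literals and a coefficient of $\tilde{\mathcal O}(1)$ bits.*

*Proof* We may assume that each clause is nonempty and has distinct variables, listed by increasing index. Place the variables in that order. For a clause $C$, let $l_C$ count its placed variables that are late, and let $u_C$ count its unplaced variables. Consider

$$\Psi=\sum_C(2w)^{l_C}\left(1+\frac{4k}{w^2}\right)^{u_C}.$$

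At least $w^3/2$ points always have a free position. If the next variable goes to a random such point, it is late in a given clause with probability at most $2k/w^3$. Hence the expectation of $\Psi$ does not increase, and we can choose a point for which $\Psi$ does not increase. At the end,

$$\sum_C(2w)^{l_C}\le\nu^{2-\epsilon}\exp(4k^2/w^2)=\mathcal O(\nu^{2-\epsilon}).$$

The violation indicator of $C$ is a product of literals. Apply Lemma 1 and expand the substituted factors. This gives at most $(2w)^{l_C}$ terms, with coefficients of absolute value at most $w^k$. Let $V$ be the sum of all these terms, and let $\Omega_0$ be the sum of the absolute values of their coefficients. Put

$$F=V+(\Omega_0+1)\sum_{\ell,i}E_{\ell,i}^2. \tag{5}$$

On inconsistent assignments $F$ is positive, and on consistent ones it counts the violated clauses. Using $\xi_j^2=\xi_j$, each square expands into at most $4w^2$ terms. The squares therefore add $\tilde{\mathcal O}(\nu)$ terms. □

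### 2.3 Channels

A *piece* is an integer polynomial on a specified nonempty set of variables from different levels. In particular, terms are pieces.

Let $F$ be a sum of pieces in $\nu+o(\nu)$ variables with $K_0$ levels. Suppose that each piece has at most $\kappa$ variables, where $\kappa\ge2$. Let $U\ge\nu$ bound the number of incidences between pieces and variables. Let the integer $\Omega\ge1$ bound the sum of the absolute values of the pieces on Boolean assignments.

**Lemma 3** *For any $g\ge1$, one can add at most $\nu/\log\nu$ copies of variables, split each level in two, and replace $F$ by $F'=F_1+\dots+F_H$, with $H=\tilde{\mathcal O}(\kappa gU/\nu)$, so that the following hold.*

*(a) The zeros of $F'$ are the zeros of $F$, with each copy equal to its original.*

*(b) The variables are partitioned into $\mathcal O(\nu/g+K_0)$ nonempty blocks. Each block has at most $g$ variables and lies in one level.*

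*(c) Each $F_h$ is a sum of pieces that use disjoint sets of blocks. These are pieces of $F$ with variables renamed, or terms with two literals.*

*(d) $|F_h|<2^\mu$ on Boolean assignments, for an integer $\mu=\mathcal O(\log(\nu\Omega))$.*

*Proof* Put $D=\lceil U\log\nu/\nu\rceil$. Replace a variable that occurs in $j>D$ pieces by a sequence of $\lceil j/D\rceil$ versions, beginning with the original, each used in at most $D$ pieces. This adds at most $U/D\le\nu/\log\nu$ variables.

Let consecutive versions $\xi',\xi''$ alternate between the two halves of their level, and add the two terms

$$(\Omega+1)\xi'(1-\xi'')+(\Omega+1)\xi''(1-\xi').$$

This gives (a). Each variable now occurs in at most $D+4$ pieces.

Cut each level into blocks to obtain (b). A piece shares a block with fewer than $\kappa g(D+4)$ other pieces. Greedy coloring thus divides the pieces into at most $\kappa g(D+4)$ classes as in (c). Statement (d) follows from the sizes of the coefficients. □

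We call $F_1,\dots,F_H$ the *channels*. Let $p_h$ be the least power of the $h$-th prime that is at least $2^{\mu+1}$. Put $P=p_1\cdots p_H$. Then

$$\log P=\mathcal O\big(H(\mu+\log H)\big). \tag{6}$$

**Lemma 4** *Let $f$ be an integer-valued function with $|f|\le2^\rho$ and $f\equiv F_h\pmod{p_h}$ for all $h$. One can compute an integer affine form $\psi$ in $\mathcal O(H\mu+\rho)$ new Boolean variables $\zeta$ such that*

$$F'(\xi)=0\iff f(\xi)=\psi(\zeta)\ \text{ for some }\zeta.$$

*Proof* Choose $\chi_h\in[0,P)$ congruent to 1 modulo $p_h$ and to 0 modulo the other moduli. Let $\rho'$ be the least integer with $2^{\rho'}>2^\rho+H2^\mu$. Let $\zeta$ encode in binary the integers $t_1,\dots,t_H\in[-2^\mu,2^\mu)$ and $t_0\in[-2^{\rho'},2^{\rho'})$. Define

$$\psi=Pt_0+\sum_{h=1}^H\chi_ht_h+\Lambda\sum_{h=1}^Ht_h,\qquad \Lambda=2^{\rho'+1}P.$$

Since $|f-Pt_0-\sum_h\chi_ht_h|<\Lambda$, the equality $f=\psi$ forces $\sum_ht_h=0$. It then gives $t_h\equiv F_h\pmod{p_h}$. As $|t_h-F_h|<p_h$, we obtain $t_h=F_h$, and so $F'=0$.

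Conversely, if $F'=0$, take $t_h=F_h$ and $t_0=(f-\sum_h\chi_ht_h)/P$. The latter is an integer in the permitted range. □

### 2.4 The encoding algorithm

The construction is summarized in Fig. 1. Steps 3 to 5 are specified in the proof of Lemma 5.

> **Input:** an admissible formula and an integer $d\ge1$.
>
> 1. Compute $F$ by Lemma 2.
> 2. Divide it into channels by Lemma 3, with $g=\lceil\nu^{\epsilon/2}\rceil$.
> 3. For each $h$, set the parameters of one fixed network so that it computes $F_h$.
> 4. Merge these settings by Chinese remaindering, obtaining a function $f$.
> 5. Compute $\psi$ by Lemma 4, and build a sign circuit that tests $f=\psi$.
>
> **Output:** the system (7) for solvability, or the pair (9) for regularity.

**Fig. 1** The encoding algorithm

## 3 Complexity analysis of the encoding

We first bound the size of the circuit. We then convert it into the two complementarity problems and draw the consequences for running times.

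### 3.1 Size of the sign circuit

We use the following property of Beneš networks [15, Sect. 3.2]. If $W$ is a power of two, there is a directed graph with $2\log W+1$ layers of $W$ vertices, and with in-degrees and out-degrees at most two, in which every bijection from the first layer to the last is realized by vertex-disjoint paths. The paths can be found in polynomial time.

**Lemma 5** *For an admissible formula and $d\ge1$, one can construct in polynomial time a $d$-sparse sign circuit of size at most $(1+1/d)\nu+o(\nu)$, with $\nu$ marked gates that never vanish. The sign vectors of the marked gates in accepting runs are exactly the vectors $2\xi-e$, where $\xi$ satisfies the formula.*

*Proof* After Steps 1 and 2, there are $K=\tilde{\mathcal O}(1)$ levels, and $\mu=\tilde{\mathcal O}(1)$. Let $W$ be the least power of two that is at least the total number of blocks. By Lemma 3 and (6), the numbers $W$, $H$ and $\log P$ are all $\tilde{\mathcal O}(\nu^{1-\epsilon/2})$. Add empty blocks so that every level has exactly $W$ blocks.

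Consider a network with one stage per level. A stage receives $W$ numbers, all equal to 1 in the first stage. It sends them through a Beneš network, in which each vertex after the first layer takes a weighted sum of its predecessors. It then multiplies the $i$-th output by an affine form in the variables of the $i$-th block of its level. The output of the network is the sum of the $W$ numbers leaving the last stage. Its *parameters* are the edge weights and the coefficients of the affine forms.

We claim that each $F_h$ is the output for some integer parameters. By Lemma 3(c), $F_h$ has at most $W$ terms. Add zero summands so that there are exactly $W$. In each level, match the summands with the blocks so that a term with a literal in this level receives the block of that literal. This is possible by Lemma 3(c).

In each stage, route the number belonging to a summand to its block, using weight 1 on the paths and weight 0 elsewhere. Take as affine form the literal of the summand in this level, or 1 if there is none. In the first stage, multiply this form by the coefficient of the summand. The output is then $F_h$.

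Now choose each parameter in $\{1,\dots,P\}$ so that, for every $h$, it is congruent modulo $p_h$ to its value for channel $h$. Let $f(\xi)$ be the resulting output. The output is an integer polynomial in the parameters, so $f\equiv F_h\pmod{p_h}$. All intermediate values are positive, and

$$f\le W\big((2P)^{2\log W}(g+1)P\big)^K.$$

Thus Lemma 4 applies with $\rho=\tilde{\mathcal O}(\nu^{1-\epsilon/2})$, and $\psi$ has $o(\nu)$ variables.

Realize the network vertices by linear gates and the multiplications by multipliers. Produce the initial ones by a chain of copies, and the final sum by a chain of additions. By (3), the result is $2^Kf(\xi)$. One more multiplier, applied to 1, gives $2\psi(\zeta)$. Let the last gate compute $2^K(f-\psi)$.

This circuit is $d$-sparse, and its size is at most

$$(1+1/d)(\nu+o(\nu))+\mathcal O(KW\log W)=(1+1/d)\nu+o(\nu),$$

uniformly in $d$. Mark the sign gates of the original variables. Every multiplier starts from a positive value, so the marked gate of $\xi_j$ is nonzero and has sign $2\xi_j-1$. Lemmas 2, 3(a) and 4 identify the accepting runs. □

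### 3.2 Solvability with one exceptional singular value

Take a sign circuit of size $n$. Define the residuals

$$h_1(z)=z_1-1,\qquad h_i(z)=\begin{cases}z_i-\sum_{j<i}c_{ij}z_j&\text{for a linear gate},\\ |z_i|-|z_{i-1}|&\text{for a sign gate}.\end{cases}$$

Let the integer $c\ge1$ bound every sum $\sum_j|c_{ij}|$, and put $\Gamma=(1+c)^n$. Consider the following system in $z\in\mathbb R^{n+1}$:

$$\begin{cases}z_1=|z_1|+|z_n|+|z_{n+1}|-\frac12,\\ z_{i+1}=16\Gamma^2h_i(z)-2\Gamma,\qquad i=1,\dots,n.\end{cases} \tag{7}$$

The last $n$ equations determine all unknowns from the scalar $z_1$. Only the first equation feeds information back.

**Lemma 6** *For each solution $z$ of (7), there is an accepting run $v$ with $|z_i-v_i|\le\frac14$ for all $i\le n$. Conversely, for each accepting run there is such a solution.*

*Proof* Every run satisfies $\|v\|_\infty\le\Gamma$. Induction also gives the implication

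$$|z_i-v_i|\le\eta+c\max_{j<i}|z_j-v_j|\ \ (i\le n)\quad\Longrightarrow\quad|z_i-v_i|\le\Gamma\eta\ \ (i\le n). \tag{8}$$

Let $z$ solve (7), and put $X=\|z\|_\infty$. The first equation gives $|z_n|+|z_{n+1}|\le\frac12$. The others give $|h_i(z)|\le\eta$, where $\eta=(X+2\Gamma)/(16\Gamma^2)$.

At each sign gate, choose $s_i=\pm1$ with $|z_i-s_iz_{i-1}|=|h_i(z)|$, and let $v$ be the run with these signs. By (8),

$$X\le\Gamma+\Gamma\eta\le\Gamma+\frac X{16}+\frac18.$$

Hence $X\le2\Gamma$ and $\Gamma\eta\le\frac14$. It follows that $|v_n|\le\frac34$. Since $v_n$ is an integer, the run is accepting.

Conversely, let $v$ be an accepting run, and write $v_i=s_i|v_{i-1}|$ with $s_i=\pm1$ at the sign gates. For $u\in[-2\Gamma,2\Gamma]^{n+1}$, put

$$\eta_i=\frac{u_{i+1}+2\Gamma}{16\Gamma^2}\in\Big[0,\frac1{4\Gamma}\Big].$$

Define $z_1,\dots,z_n$ successively by $h_i(z)=\eta_i$, taking $z_i=s_i(|z_{i-1}|+\eta_i)$ at a sign gate. By (8), $|z_i-v_i|\le\frac14$. Put $z_{n+1}=\frac12-|z_n|$, which lies in $[\frac14,\frac12]$.

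The map $u\mapsto z$ is continuous and sends the box into itself. By Brouwer's theorem it has a fixed point. This point satisfies the last $n$ equations of (7) by construction, and the first because $z_1>0$. □

We say that an AVE with $\nu$ marked coordinates *represents* a set $\mathcal X\subseteq\{0,1\}^\nu$ if the sign vectors of these coordinates, over all solutions, are exactly the vectors $2\xi-e$ with $\xi\in\mathcal X$.

**Theorem 1** *For an admissible formula and an integer $d\ge1$, one can construct in polynomial time a rational AVE of order at most $(1+1/d)\nu+o(\nu)$ that represents the set of satisfying assignments. The matrices $A$ and $B$ have $\mathcal O(d)$ nonzero entries in each row and column, and*

$$\sigma_{\min}(A)\ge\tfrac23,\qquad\sigma_2(B)\le\tfrac13.$$

*In particular, the AVE is solvable if and only if the formula is satisfiable.*

*Proof* Apply Lemma 6 to the circuit of Lemma 5. The marked gates take nonzero integer values, so (7) represents the required set. The sparsity follows from that of the circuit.

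System (7) has the form

$$z=L_1z+(L_2+e_1r^T)|z|+b,$$

where $L_1$ and $L_2$ are strictly lower triangular. Let $\theta\ge1$ be at least three times the sum of the absolute values of their entries. Put $\Delta=\mathrm{Diag}(\theta,\theta^2,\dots,\theta^{n+1})$. Substitute $\Delta z$ for $z$ and multiply by $\Delta^{-1}$. This preserves signs and sparsity, and the two triangular matrices now have norm at most $\frac13$. Thus $\|A-I\|\le\frac13$, and $B$ is within distance $\frac13$ of a matrix of rank one. □

The next result shows that the number of clauses is almost the largest possible. It allows arbitrary real entries and assumes nothing about singular values.

**Proposition 1** *Fix $c_0>0$. The AVEs of order at most $c_0\nu$ whose matrices have at most $c_0\nu$ nonzero entries represent only $2^{\mathcal O(\nu^2)}$ subsets of $\{0,1\}^\nu$. Consequently, for large $\nu$, some formula with at most $\nu^{2+\epsilon}$ clauses of length three is not represented by any of them.*

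*Proof* There are $2^{\mathcal O(\nu\log\nu)}$ choices for the order, the marked coordinates and the positions of the nonzero entries. Fix one choice.

Solutions correspond to nonnegative vectors $(y,x,1)$ in the kernel of $[N,-M,-b]$ for which $x$ and $y$ have disjoint supports. The sign vectors of a kernel are determined by the signs of the minors of the matrix. Indeed, Cramer's rule determines the sign vectors of minimal support, and every kernel vector is a sum, without cancellation, of kernel vectors of minimal support.

Here the minors are $2^{\mathcal O(\nu)}$ polynomials of degree $\mathcal O(\nu)$ in $\mathcal O(\nu)$ real variables. A family of $m$ polynomials of degree at most $\delta$ in $j$ variables has at most $(\mathcal O(m\delta))^j$ sign vectors [20]. This proves the first statement.

For the second, fix $\lfloor\nu^{2+\epsilon}\rfloor$ distinct clauses with three positive literals each. Assignments with exactly three zeros show that different subfamilies have different sets of satisfying assignments. There are $2^{\lfloor\nu^{2+\epsilon}\rfloor}$ subfamilies. □

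### 3.3 Regularity of monotone HLCP

We recall a criterion from [26], see also [9, Theorem 7 and Corollary 4]. The following statements are equivalent:

- the pair $(A,B)$ is regular;
- $A-BD$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$;
- the numbers $\det(A-BS)$, over all signature matrices $S$, are nonzero and have the same sign.

**Theorem 2** *For an admissible formula and an integer $d\ge1$, one can construct in polynomial time integer matrices $A,B$ of order at most $(1+1/d)\nu+o(\nu)$ such that $(A,B)$ is regular if and only if the formula is unsatisfiable. They have $\mathcal O(d)$ nonzero entries in each row and column, and*

$$\sigma_{\min}(A)=\sigma_{\max}(B)>0.$$

*In particular, the corresponding HLCP is monotone.*

*Proof* Take the circuit of Lemma 5, of size $n$. Let $Z$ be the permutation matrix that shifts each string cyclically. Then $|Zu|=|u|$ means that $|u|$ is constant on each string. Let $G$ have the row $u_i-\sum_jc_{ij}u_j$ for each linear gate, and the additional row $u_n$.

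The circuit has an accepting run if and only if some $u\ne0$ satisfies $Gu=0$ and $|Zu|=|u|$. An accepting run is clearly such a vector. Conversely, $u_1=0$ would force $u=0$ by induction over the gates, so $u/u_1$ is an accepting run.

Let $\lambda=1+\sum_{i,j}G_{ij}^2$, and define

$$A=\lambda Z,\qquad B=\lambda I-G^TG. \tag{9}$$

The eigenvalues of the symmetric matrix $B$ lie in $(0,\lambda]$. Since the circuit has a sign gate, $G$ has fewer than $n$ rows. Therefore $\sigma_{\max}(B)=\lambda=\sigma_{\min}(A)$. The matrix $G$ has at most $d+2$ nonzero entries per row and four per column, which gives the sparsity.

Suppose that $(A-BD)z=0$, where $z\ne0$ and $D$ is as in the criterion. Put $u=Dz$. Then

$$\lambda\|z\|=\|Bu\|\le\lambda\|u\|\le\lambda\|z\|.$$

Equality forces $Gu=0$ and $|u|=|z|$. Hence $Bu=\lambda u$ and $Zz=u$. It follows that $|Zu|=Z|z|=|u|$, so the formula is satisfiable.

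Conversely, let $u\ne0$ satisfy $Gu=0$ and $|Zu|=|u|$. Put $z=Z^{-1}u$. Then $u=Sz$ for a signature matrix $S$, and $(A-BS)z=0$.

Finally, $Nv=Mu$ means $A(v-u)=B(v+u)$. This gives $\|v-u\|\le\|v+u\|$, that is, $u^Tv\ge0$. □

### 3.4 Consequences for running times

We first pass to the standard LCP. Recall that $P$ and $P_0$ are the classes of matrices whose principal minors are positive and nonnegative, respectively. We use two facts from [5, Chap. 3]. A standard LCP has a unique solution for every $q$ exactly when its matrix is in $P$. Also, adding a positive multiple of $I$ to a matrix in $P_0$ gives a matrix in $P$.

**Corollary 1** *Satisfiability of admissible formulas can be decided in polynomial time with one call, of order $n\le\nu+o(\nu)$, to any one of the following problems:*

*(a) solvability of a standard LCP for which $M+M^T$ has at least $n-1$ positive eigenvalues;*

*(b) membership in $P$ of a matrix for which $M+M^T$ is positive semidefinite;*

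*(c) membership in any fixed class between $P$ and $P_0$, such as the sufficient matrices.*

*No sparsity is claimed here.*

*Proof* Use Theorems 1 and 2 with $d=\lceil\log\nu\rceil$. The function $\det(A-BD)$ is affine in each diagonal entry of $D$, and is nonzero at $D=0$. We can thus move these entries to $\pm1$ one at a time and find a signature matrix $S$ with $A-BS$ nonsingular.

Replace $z$ by $Sz$, and so $A$ by $AS$. Then $N=A-B$ is nonsingular, and (1) is a standard LCP with matrix $\bar M=N^{-1}M$. For $v=\bar Mu$,

$$4u^T\bar Mu=\|u+v\|^2-\|A^{-1}B(u+v)\|^2.$$

The map $u\mapsto u+v$ is injective, since $A(v-u)=B(u+v)$. In Theorem 1 we have $\sigma_2(A^{-1}B)\le\frac12$, which gives (a). In Theorem 2 we have $\|A^{-1}B\|\le1$, which gives (b).

An order-preserving reduction from (b) to (c) is known [16], and can be seen as follows. One can compute $\eta>0$ of polynomial length such that $\bar M\in P$ implies $\bar M-\eta I\in P$, because nonzero minors of a rational matrix are at most exponentially small. Conversely, $\bar M-\eta I\in P_0$ implies $\bar M\in P$. □

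**Corollary 2** *Let $\alpha>0$. Suppose that one of the following can be decided in time $2^{\alpha n}L^{\mathcal O(1)}$:*

*(i) solvability of AVEs with $\sigma_{\min}(A)>\sigma_2(B)$;*

*(ii) regularity of pairs with $\sigma_{\min}(A)=\sigma_{\max}(B)$;*

*(iii) a problem in Corollary 1.*

*Then satisfiability of CNF formulas with $\nu$ variables and at most $\nu^{2-\epsilon}$ clauses, of any length, can be decided in time $2^{\alpha\nu+o(\nu)}$.*

*If the assumption on (i) or (ii) holds only for each fixed bound on the number of nonzero entries per row and column, with the same $\alpha$, then time $\mathcal O(2^{\alpha'\nu})$ suffices for every $\alpha'>\alpha$.*

*Proof* We use the width reduction of Schuler [22]. Let $m$ be the number of clauses and $k=\lceil\log^2\nu\rceil$. While some clause has more than $k$ literals, branch into two formulas. In the first, shorten the clause to $k$ of its literals. In the second, set these $k$ literals false. The formula is satisfiable exactly when one of the two is.

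Along any branch, the first alternative occurs at most $m$ times and the second at most $\nu/k$ times. We therefore obtain at most

$$\sum_{j\le\nu/k}\binom{m+\nu}{j}=2^{\mathcal O(\nu/\log\nu)}$$

admissible formulas on $\nu$ variables. Apply the reductions to each of them, with $d=\lceil\log\nu\rceil$ for the first statement. For the second, take a fixed $d$ with $\alpha(1+1/d)<\alpha'$. □

## 4 Extension to branching programs

A *branching program* is a directed acyclic graph with a start node, an accepting sink and a rejecting sink. Each non-sink node queries a variable and has one outgoing edge for each answer. The program is satisfiable if it accepts some assignment. Up to a constant number of nodes, such programs simulate formulas over AND, OR and NOT of the same size and of any depth.

A program may read variables repeatedly and in any order, so the stages of Lemma 5 are no longer available. We replace them by a linear system with weak feedback.

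**Lemma 7** *For a branching program with $\nu$ variables and at most $\nu^{9/8}$ nodes, one can compute in polynomial time a permutation matrix $Z$ of order $n=\nu+o(\nu)$, an integer matrix $G$ and an integer vector $r$ with the following properties. The number of rows of $G$ is one less than the number of cycles of $Z$. With $\mathcal U=\{u:|Zu|=|u|\}$:*

*(a) if $u\in\mathcal U$, $Gu=0$ and $u_1=0$, then $u=0$;*

*(b) if the program is satisfiable, some $u\in\mathcal U$ has $Gu=0$, $u_1=1$ and $|r^Tu|\le\frac12$;*

*(c) if it is unsatisfiable, every $u\in\mathcal U$ satisfies $\frac32|u_1|\le|r^Tu|+\|r\|_1\|Gu\|$.*

*Proof* **Cutting the program.** Number the nodes in topological order. Cut the numbering into $m=\mathcal O(\nu/\log^2\nu)$ intervals of length at most $\lambda=\lceil\nu^{1/8}\log^2\nu\rceil$. Introduce node numbers $\pi_0,\dots,\pi_m$, encoded by $\mathcal O(\nu/\log\nu)$ new Boolean variables, and impose the following checks.

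- The node $\pi_0$ is the start node, and $\pi_m$ is the accepting sink.
- If $\pi_{i-1}$ lies in interval $i$, then $\pi_i$ is the first node reached from it that is a sink or lies outside this interval. Otherwise $\pi_i=\pi_{i-1}$.

The checks can all be satisfied exactly when the program is satisfiable. Each is a branching program with $\mathcal O(\lambda\log\nu)$ nodes: it identifies $\pi_{i-1}$ within the interval, follows the program, and compares the result with $\pi_i$. So each check has at most $k=\lceil\nu^{1/8}\log^4\nu\rceil$ nodes.

**Forming channels.** Apply Sect. 2.2 to all these variables, with any placement. Apply Lemma 1 to the list of variables queried by the nodes of each check. Each non-sink node now carries a linear form, which is a variable or a substitute. Label its 1-edge by this form and its 0-edge by one minus this form.

Sum the products of the labels over all paths from the start node to the rejecting sink. This is a piece with at most $2wk$ variables and absolute value at most $(4w+1)^k$. On consistent assignments it is the rejection indicator of the check.

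Let $V$ be the sum of these pieces. Form $F$ as in (5), with $\Omega_0$ equal to $(4w+1)^k$ times the number of checks. Then $F$ has a Boolean zero exactly when the program is satisfiable. Counting the terms of the squares as well, we may take $\kappa=\tilde{\mathcal O}(k^2)$ and $U=\tilde{\mathcal O}(\nu k^2)$. Lemma 3 with $g=\lceil\log\nu\rceil$ gives $o(\nu)$ blocks and

$$H=\tilde{\mathcal O}(k^4),\qquad\mu=\tilde{\mathcal O}(k),\qquad\log P=\tilde{\mathcal O}(k^5).$$

Each channel can be written as

$$F_h(\xi)=\sum_{t=0}^{k-1}c_h(\xi)^TT_h(\xi)^t\gamma_h. \tag{10}$$

Here vectors and matrices are indexed by blocks, and $\gamma_h$ is a constant integer vector. The entry $J$ of $c_h$ and the column $J$ of $T_h$ consist of integer affine forms in the variables of block $J$.

To verify (10) for one piece, let each node own the blocks of the variables in its form. These blocks are all distinct. Split each edge label into a sum of integer affine forms, one for each block $J$ owned by the tail of the edge. Add the part belonging to $J$ to the entry $(J',J)$ of $T_h$, for every block $J'$ owned by the head. If the head is the rejecting sink, add it to the entry $J$ of $c_h$ instead. Let $\gamma_h$ be the indicator of the blocks of the start node.

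Then $(T_h^t\gamma_h)_J$ is the sum over the paths of length $t$ from the start node to the owner of $J$, which gives (10). A term with at most two literals is treated as a single path, with its coefficient placed in $c_h$. Different pieces of a channel use disjoint blocks, so their representations form a direct sum.

**Merging the channels.** By Chinese remaindering, merge all coefficients into $c(\xi)$, $T(\xi)$ and $\gamma$, with coefficients in $[0,P)$. Let $\nu'$ be the number of variables, and put

$$\Theta=2\nu'P,\qquad R=8\Theta^{k+2}+1.$$

Then $\Theta$ bounds $\|c(\xi)\|_1$, $\|T(\xi)\|_\infty$ and $\|\gamma\|_\infty$, and $R\equiv1\pmod P$. Hence

$$f=\sum_{t=0}^{k-1}R^{k-1-t}c^TT^t\gamma$$

is congruent to $F_h$ modulo $p_h$, and has $\tilde{\mathcal O}(k^7)=o(\nu)$ bits. Lemma 4 gives a form $\psi(\zeta)$ in $o(\nu)$ variables. Moreover, the Neumann series gives

$$0\le R^{k-1}c^T(I-T/R)^{-1}\gamma-f\le\sum_{t\ge k}R^{k-1-t}\Theta^{t+2}\le\tfrac14. \tag{11}$$

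**The linear system.** For each block $J$, give $u$ a group of coordinates consisting of $a_J$ and one coordinate per variable of $J$. Add a group consisting of $u_1$ and one coordinate per variable of $\zeta$. Then $n=\nu+o(\nu)$. Let $Z$ shift each group cyclically.

For $u\in\mathcal U$, the coordinates of the variables are $(2\xi_j-1)a_J$ and $(2\zeta_j-1)u_1$, for some Boolean $\xi$ and $\zeta$. By (3), there are an integer matrix $G$ and an integer vector $r$, independent of $\xi$ and $\zeta$, such that on $\mathcal U$

$$Gu=2\big(Ra-T(\xi)a-Ru_1\gamma\big),\qquad r^Tu=2\big(R^{k-1}c(\xi)^Ta-\psi(\zeta)u_1\big).$$

The equation $Gu=0$ means $a=u_1(I-T/R)^{-1}\gamma$, which proves (a). In that case, (11) gives

$$|r^Tu-2u_1(f-\psi)|\le\tfrac12|u_1|.$$

Together with Lemma 4, this proves (b).

For (c), let $u^0$ have the same $u_1,\xi,\zeta$ as $u$ and satisfy $Gu^0=0$. Since $f-\psi$ is a nonzero integer, $|r^Tu^0|\ge\frac32|u_1|$. Also $a-a^0=\frac12(RI-T)^{-1}Gu$, so $\|u-u^0\|_\infty\le\|Gu\|$. This proves (c). □

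**Theorem 3** *For a branching program with $\nu$ variables and at most $\nu^{9/8}$ nodes, one can construct in polynomial time, with rational data and order $\nu+o(\nu)$,*

*(a) an AVE that is solvable if and only if the program is satisfiable;*

*(b) a pair $(A,B)$ that is regular if and only if the program is unsatisfiable.*

*Hence an algorithm with running time $2^{\alpha n}L^{\mathcal O(1)}$ for either problem, on unrestricted matrices, decides satisfiability of these programs in time $2^{\alpha\nu+o(\nu)}$.*

*Proof* Take $Z,G,r$ from Lemma 7.

(a) Impose $u_1=1$, $Gu=0$ and $|Zu|=|u|$, omitting one redundant equation from each cycle of $Z$. These are $n$ equations. Add two unknowns $z',z''$ and the equations

$$z'=r^Tu,\qquad|z'|+|z''|=1.$$

By Lemma 7(b) and (c), this AVE of order $n+2$ is solvable exactly when the program is satisfiable.

(b) Put $\omega=1+\|r\|_1^2$ and

$$Q=\omega G^TG+rr^T-e_1e_1^T,\qquad A=Z,\qquad B=I-\tau Q,$$

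where $\tau>0$ is chosen below. For a signature matrix $S$, the matrix $Y=SZ^{-1}$ is orthogonal. Let $V_S=\ker(I-Y)$. The union of these subspaces is $\mathcal U$. Let $Q_S$ be the matrix of the form $u^TQu$ in an orthonormal basis of $V_S$.

If the program is unsatisfiable, Lemma 7(c) gives

$$u_1^2\le\tfrac89\big(\omega\|Gu\|^2+(r^Tu)^2\big)\qquad(u\in\mathcal U).$$

With Lemma 7(a), this shows that $u^TQu>0$ for every nonzero $u\in\mathcal U$. Hence $\det Q_S>0$ for all $S$, an empty determinant being 1.

If the program is satisfiable, the vector of Lemma 7(b) has $u^TQu<0$ and lies in some $V_S$. By Lemma 7(a), the form is positive definite on the hyperplane $u_1=0$ of $V_S$. Hence $\det Q_S<0$ for this $S$.

Let $Y'$ be the restriction of $Y$ to $V_S^\perp$. It is orthogonal and does not have the eigenvalue 1, so $\det(I-Y')>0$. In a basis adapted to $V_S\oplus V_S^\perp$, we obtain

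$$\frac{\det(A-BS)}{\det Z}=\det(I-Y+\tau YQ)=\tau^{\dim V_S}\big(\det Q_S\,\det(I-Y')+\mathcal O(\tau)\big). \tag{12}$$

The left side is an integer polynomial in $\tau$. The absolute values of its coefficients sum to at most $\Xi=\prod_i(2+\sum_j|Q_{ij}|)$. For $\tau=1/(2\Xi)$, its sign is therefore that of its lowest nonzero coefficient.

Thus (12) is positive for all $S$ if the program is unsatisfiable, and negative for some $S$ otherwise. Its average over $S$ is $\det A/\det Z=1$, so in the second case both signs occur. The criterion of Sect. 3.3 completes the proof. □

## 5 Conclusion and future works

The condition $\sigma_{\min}(A)>\sigma_{\max}(B)$ used in [2] guarantees regularity and polynomial solvability. If it fails for one singular value, solvability of sparse problems already contains satisfiability of admissible formulas, with almost no increase in the number of variables. If it is weakened to an equality, the same is true of regularity. So the base 2 is optimal for both questions, provided that it is optimal for CNF formulas with $\nu^{2-\epsilon}$ clauses for some $\epsilon>0$. For unrestricted matrices, it is also enough that the base 2 be optimal for branching programs with $\nu^{9/8}$ nodes.

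Our instances have entries with polynomially many bits, and the results concern exact answers. We do not know whether sparse problems with bounded integer entries admit subexponential algorithms. We also do not know whether Theorem 3 holds with the restrictions of Theorems 1 and 2. Finally, the reductions do not determine the complexity of solving an AVE whose pair is promised to be regular.
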